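# THE PRICE OF A CONSTANT FALSE ALARM RATE UNDER TRAINING DATA CONTAMINATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vallet, Ginolhac, Pascal and Forster showed that target contamination of the training data moves the false alarm probability of low-rank detectors away from its nominal value $p$. We determine what it costs any detector to prevent this drift in their Gaussian model, when the number, positions and power of the contaminated samples are unknown. Our lower bounds assume that the class of noise covariances allows a small increase along the target signature. The low-rank model does so if the signature lies in the clutter subspace, or if one extra clutter eigenvalue is allowed.

First, for a detector whose false alarm probability is exactly $p$ with up to $n$ contaminated samples, the detection threshold on clean data is a signal-to-noise ratio of order $n$. Second, suppose that a fixed fraction of the $N$ samples may be contaminated, with a common power, and that a two-sided false alarm error $O(N^{-r})$ is tolerated. Then the best limiting worst-case detection probability is a decreasing step function of $r$, with jumps at $1/6,\ 1/2,\ 3/4,\ 1,\ 5/4,\dots$ We compute it between the jumps. If the contamination powers may all differ, every $r>0$ forces the limiting worst-case detection probability down to $p$.

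**Index Terms**— CFAR, Contaminated Training Data, Lower Bounds, Similar Tests

## 1. INTRODUCTION

An adaptive detector decides whether a known unit-norm signature $\mathbf a\in\mathbb C^M$ is present in an observation
$$\mathbf x\sim\mathcal N_{\mathbb C^M}(\mathbf 0,\ \alpha^2\mathbf a\mathbf a^*+\mathbf R),\qquad \mathcal H_0:\alpha=0,\quad \mathcal H_1:\alpha>0 .$$
The covariance $\mathbf R\succ0$ is unknown. It is learned from training data which may themselves contain the target:
$$\mathbf y_i\sim\mathcal N_{\mathbb C^M}(\mathbf 0,\ \rho_i^2\mathbf a\mathbf a^*+\mathbf R),\qquad i=1,\dots,N .$$
All these vectors are independent. We denote by $\mathcal C(n,J)$ the set of patterns $\boldsymbol\rho=(\rho_1,\dots,\rho_N)$ with at most $n$ nonzero entries, taking at most $J$ distinct nonzero values.

Vallet et al. [1] treat $J=1$ with a fixed contaminated fraction, $M/N\to c$, and $\mathbf R=\sigma^2\mathbf I+\boldsymbol\Gamma$ with $\boldsymbol\Gamma$ of fixed rank $K$. They compute the limiting probabilities of false alarm (PFA) and detection (PD) of two low-rank detectors. One of these was designed in [2] to have an asymptotically constant false alarm rate (CFAR), and contamination destroys that property. Other detectors are analysed under contamination in [3] and under covariance mismatch in [4]. Order statistics reduce the effect of interfering targets without cancelling it [5, 6].

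These works concern particular detectors. We ask how accurately *any* detector can restore the CFAR property, and at what cost in PD. To our knowledge, no such bound is available.

The closest results come from statistics. Analyticity of power functions underlies Linnik's theory of similar tests [7]. Similarity is known to cause poor power in moment inequality models [8], and a vanishing first derivative of local power under first-order degeneracy [9]. The minimax rate for estimating a mixing distribution with $J+1$ atoms is $N^{-1/(4J+2)}$ [10, 11]. This rate accounts for the first jump in our staircase. The later jumps concern accuracies beyond the estimation rate, and they are not evenly spaced.

Section 2 introduces the power curves that appear in the bounds. Section 3 treats an exactly constant PFA, and Section 4 a polynomially accurate one. Section 5 gives numerical values. The theorems allow any dimension $M=M(N)$.

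## 2. POWER CURVES THAT ARE FLAT AT THE ORIGIN

A detector is a measurable function $\varphi(\mathbf x,\mathbf y_1,\dots,\mathbf y_N)\in[0,1]$, the probability of declaring $\mathcal H_1$. Its means under $\mathcal H_0$ and $\mathcal H_1$ are $\mathrm{PFA}(\mathbf R,\boldsymbol\rho)$ and $\mathrm{PD}(\mathbf R,\boldsymbol\rho)$. The nominal level $p\in(0,1)$ is fixed. The optimal signal-to-noise ratio, and that of a filter $\mathbf w\neq\mathbf 0$, are
$$S=\alpha^2\,\mathbf a^*\mathbf R^{-1}\mathbf a,\qquad S_{\mathbf w}=\alpha^2\frac{|\mathbf w^*\mathbf a|^2}{\mathbf w^*\mathbf R\mathbf w}\le S .$$
Given $\mathbf R$, set
$$\mathbf R_t=\mathbf R+\frac{t\,\mathbf a\mathbf a^*}{\mathbf a^*\mathbf R^{-1}\mathbf a}\quad(t>-1),\qquad U(\mathbf y)=\frac{|\mathbf a^*\mathbf R^{-1}\mathbf y|^2}{\mathbf a^*\mathbf R^{-1}\mathbf a}.$$
Under $\mathcal H_1$, the vector $\mathbf x$ has covariance $\mathbf R_S$. Under covariance $\mathbf R_t$, the statistic $U$ has density $f_t(u)=(1+t)^{-1}e^{-u/(1+t)}$. The likelihood ratio of $\mathbf R_t$ to $\mathbf R$ is $\ell_t(U)$, where $\ell_t=f_t/f_0$. For $|t|<1$,
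$$\ell_t=\sum_{j\ge0}t^jL_j\quad\text{in }L^2(e^{-u}du),\tag{1}$$
where the $L_j$ are the orthonormal Laguerre polynomials with positive leading coefficients.

Call $\psi:[0,\infty)\to[0,1]$ *$k$-flat* if $\int(\psi-p)u^je^{-u}du=0$ for $0\le j\le k$. By (1), this means that $\int\psi f_t=p+O(t^{k+1})$. Define
$$P_k(S)=\sup\Big\{\int\psi f_S:\ \psi\text{ is }k\text{-flat}\Big\}.$$
Thus $P_0(S)=p^{1/(1+S)}$ is the optimal PD when $\mathbf R$ is known. Part (i) below is a classical Chebyshev system argument, as in [12].

**Proposition 1.** *(i) There are $0<z_0<\dots<z_k$ such that $\psi_k(u)=\mathbb 1\{\prod_i(u-z_i)>0\}$ is $k$-flat and attains $P_k(S)$ for every $S$. The function $P_k$ is continuous and increasing, and $P_0(S)>P_1(S)>\dots>p$ for $S>0$.*

*(ii) For all $k$ and $S$,*
$$P_k(S)\le p+2\Big(\frac{S}{1+S}\Big)^{k+1}.$$

*Proof.* (i) Fix $S>0$. A maximizer $\psi$ exists by weak-* compactness. The moment vector of the constant $p$ is interior to the set of attainable moment vectors. The generalized Neyman–Pearson lemma [13, Th. 3.6.1] therefore gives $\psi=\mathbb 1\{\ell_S>\pi\}$ for a polynomial $\pi$ of degree at most $k$.

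Since $\ell_S^{(k+1)}>0$, the function $\ell_S-\pi$ has at most $k+1$ zeros. Orthogonality forces $\psi-p$ to change sign at least $k+1$ times. Hence $\psi$ has the stated form.

For any $S'>0$, let $\pi'$ be the polynomial of degree at most $k$ interpolating $\ell_{S'}$ at the $z_i$. Then $\ell_{S'}-\pi'$ has the sign of $\prod_i(u-z_i)$. Every $k$-flat $\psi'$ thus satisfies
$$\int(\psi_k-\psi')f_{S'}=\int(\psi_k-\psi')(\ell_{S'}-\pi')e^{-u}du\ge0,$$
with equality only if $\psi'=\psi_k$ a.e. Taking $\psi'=\psi_{k+1}$ and $\psi'=p$ gives the strict inequalities.

As a function of $\lambda=1/(1+S)$, $P_k$ is a constant plus $\sum_i\pm e^{-\lambda z_i}$. Its derivative has at most $k$ real zeros counted with multiplicity, and flatness puts $k$ of them at $\lambda=1$. Monotonicity follows.

(ii) Let $\lambda=1/(1+S)$. The function $F(z)=\int(\psi_k-p)e^{-zu}du$ is bounded by $2/\lambda$ on $\operatorname{Re}z>\lambda/2$ and vanishes to order $k+1$ at $z=1$. The map $z\mapsto(z-1)/(z+1-\lambda)$ sends this half-plane onto the unit disc. The Schwarz lemma gives $P_k(S)-p=\lambda F(\lambda)\le2(1-\lambda)^{k+1}$. ∎

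## 3. COST OF AN EXACTLY CONSTANT FALSE ALARM RATE

**Theorem 1.** *Let $0\le n<N$.*

*(a) Fix $\mathbf R$ and $\bar t>0$. Suppose that $\mathrm{PFA}(\mathbf R_t,\boldsymbol\rho)=p$ for all $t\in[0,\bar t]$ and $\boldsymbol\rho\in\mathcal C(n,1)$. Then, on clean training data,*
$$\mathrm{PD}(\mathbf R,\mathbf 0)\le P_n(S)\le p+2\Big(\frac{S}{1+S}\Big)^{n+1}.$$

*(b) There is a detector with $\mathrm{PFA}(\mathbf R,\boldsymbol\rho)=p$ for all $\mathbf R\succ0$ and all $\boldsymbol\rho$ with at most $n$ nonzero entries, whose PD tends to one whenever*
$$\frac{\alpha^2}{(n+1)(\mathbf a^*\mathbf R\mathbf a+\max_i\rho_i^2)}\to\infty .$$

In the model of [1], the eigenvalues of $\mathbf R$ stay bounded above and below. As $n\to\infty$, an exactly CFAR detector is therefore useless on clean data if $S/n\to0$, and can be consistent if $S/n\to\infty$. If a fixed fraction of the samples may be contaminated, the required target power grows linearly with the size of the training set.

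**Remark 1.** If $\mathbf a$ lies in the range of $\boldsymbol\Gamma$ (the case $\tau=1$ of [1]), every $\mathbf R_t$ with $t\ge0$ has clutter rank $K$. Otherwise the hypothesis of (a) asks the CFAR property to survive one extra clutter eigenvalue, which can be arbitrarily small. The same applies to Theorem 2.

*Proof of (a).* We may average $\varphi$ over permutations of the training data. Let $F(t;t_1,\dots,t_N)=\mathbb E\varphi-p$ when $\mathbf x$ has covariance $\mathbf R_t$ and $\mathbf y_i$ has covariance $\mathbf R_{t_i}$. By (1), $F$ is analytic near the origin. Let $g_m(t,u)$ be its value when $m$ of the $t_i$ equal $t+u$ and the others equal $t$.

By symmetry, $\partial_u^jg_m(t,0)$ is a linear combination of $\binom m0,\dots,\binom mj$, hence a polynomial in $m$ of degree at most $j$. For small $t\ge0$ it vanishes at $m=0,\dots,n$. For $j\le n$ it therefore also vanishes at $m=N$. It follows that
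$$F(t;0,\dots,0)=g_N(t,-t)=O(t^{n+1})\qquad(t\downarrow0).$$
So $\psi(u)=\mathbb E[\varphi\mid U(\mathbf x)=u]$, computed with all covariances equal to $\mathbf R$, is $n$-flat. Finally, $\mathrm{PD}(\mathbf R,\mathbf 0)=\int\psi f_S$. ∎

*Proof of (b).* We use a cascade of all-pass filters, one per training sample, in which any single clean sample cancels the mean. Put $B(z)=(1-\beta z)/(1+\beta z)$. By the intermediate value theorem, we can choose $\beta>0$ such that
$$\int_0^\infty e^{-u}B(u)\,du=0.\tag{2}$$
Let $Z_0=|\mathbf a^*\mathbf x|^2$, $Z_i=|\mathbf a^*\mathbf y_i|^2$, $s=Z_1+\dots+Z_{n+1}$ and $\xi=1+Z_0/s$. Let $H$ be the step response of
$$W(z)=\prod_{i=1}^{n+1}B(zZ_i/s).$$
That is, $H(t)=0$ for $t<0$ and $\int_0^\infty ze^{-zt}H(t)dt=W(z)$.

For real $\omega$ we have $|B(\mathrm i\omega)|=1$ and $|1-B(\mathrm i\omega)|\le2\beta|\omega|$. Hence $|1-W(\mathrm i\omega)|\le\min(2,2\beta|\omega|)$. Plancherel's identity gives a bound independent of $n$ and of the data:
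$$\int_0^\infty(H-1)^2dt=\frac1{2\pi}\int_{\mathbb R}\frac{|1-W(\mathrm i\omega)|^2}{\omega^2}d\omega\le\frac{8\beta}{\pi}.$$

Choose $\epsilon\in(0,1/2)$ with $\epsilon\sqrt{8\beta/(\pi(1-2\epsilon))}\le p$, and define
$$\varphi=p+(1-p)\int_0^1H(\theta\xi-1)\,\epsilon\theta^{\epsilon-1}d\theta .$$
By the Cauchy–Schwarz inequality,
$$\int_{1/\xi}^1|H(\theta\xi-1)-1|\,\epsilon\theta^{\epsilon-1}d\theta\le\Big(\frac{8\beta}{\pi\xi}\Big)^{1/2}\Big(\frac{\epsilon^2\xi^{1-2\epsilon}}{1-2\epsilon}\Big)^{1/2}\le p\,\xi^{-\epsilon}.$$
Since $\int_{1/\xi}^1\epsilon\theta^{\epsilon-1}d\theta=1-\xi^{-\epsilon}$, we obtain $1-\xi^{-\epsilon}\le\varphi\le1$. So $\varphi$ is a detector. Under the stated condition $\xi\to\infty$ in probability, and the PD tends to one.

Under $\mathcal H_0$, $Z_0$ is exponential with rate $\lambda=1/(\mathbf a^*\mathbf R\mathbf a)$. A change of variables gives
$$\mathbb E[H(\theta\xi-1)\mid Z_1,\dots,Z_{n+1}]=\prod_{i=1}^{n+1}e^{-\lambda Z_i(1/\theta-1)}B(\lambda Z_i/\theta).$$
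The factors are bounded and independent. At least one of these samples is clean, so its $Z_i$ has rate $\lambda$. By (2), its factor has mean $\theta\int e^{-u}B(u)du=0$. The Cauchy–Schwarz bound justifies Fubini's theorem, and the PFA equals $p$. ∎

## 4. COST OF A POLYNOMIALLY ACCURATE FALSE ALARM RATE

We now fix $\kappa\in(0,1)$ and $J\ge1$, write $\mathcal C=\mathcal C(\lfloor\kappa N\rfloor,J)$, and let $N\to\infty$. Define the critical exponents
$$r_k=\begin{cases}k/(4J+2),&0\le k\le J,\\ k/(4J),&k>J.\end{cases}$$
For the model of [1], where $J=1$, they are $0,\ 1/6,\ 1/2,\ 3/4,\ 1,\ 5/4,\dots$

**Theorem 2.** *Let $r>r_k$ and $\bar t>0$. Let $\mathbf R=\mathbf R(N)$ be arbitrary, with $S>0$ fixed. Suppose that*
$$\sup_{t\in[0,\bar t],\ \boldsymbol\rho\in\mathcal C}|\mathrm{PFA}(\mathbf R_t,\boldsymbol\rho)-p|=O(N^{-r}).$$
*Then there are $t_N\ge0$ and $\boldsymbol\rho_N\in\mathcal C$ with*
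$$t_N\to0,\qquad(\mathbf a^*\mathbf R^{-1}\mathbf a)\max_i\rho_{N,i}^2\to0,\tag{3}$$
*such that $\limsup\mathrm{PD}(\mathbf R_{t_N},\boldsymbol\rho_N)\le P_k(S)$. If $J=1$ and $r>k/4$, one can take $\boldsymbol\rho_N=\mathbf 0$.*

*Suppose in addition that the detector uses $\mathbf x$ only through $\mathbf w^*\mathbf x$, where $\mathbf w$ is a possibly randomized function of the training data. If $S_{\mathbf w}\to S'>0$ in probability along all sequences satisfying (3), the bound improves to $P_k(S')$.*

**Theorem 3.** *Let $0<r<r_{k+1}$. Let a filter $\mathbf w\ne\mathbf 0$ be computed by any rule from the training data, after a random subset of size $O(N/\log N)$ has been set aside. There is a detector, depending on none of $\mathbf R,\boldsymbol\rho,\alpha$ and using $\mathbf x$ only through $\mathbf w^*\mathbf x$, such that*
$$\mathrm{PFA}=p+O(N^{-r}),\qquad \mathrm{PD}=\mathbb E\,P_k(S_{\mathbf w})+o(1),$$
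*uniformly over $\mathbf R\succ0$, $\boldsymbol\rho\in\mathcal C$ and $\alpha$.*

The two theorems give the exact minimax value in the low-rank model.

**Corollary 1.** *Fix $K\ge1$ and $\alpha,\sigma,\gamma>0$. Let $\mathcal R$ be the set of matrices $\sigma^2\mathbf I+\boldsymbol\Gamma$ with $\boldsymbol\Gamma\succeq0$ of rank $K$ and $\|\boldsymbol\Gamma\|\le\gamma$. Let $r_k<r<r_{k+1}$. Among detectors with $\mathrm{PFA}=p+O(N^{-r})$ uniformly on $\mathcal R\times\mathcal C$,*
$$\max\ \liminf_{N\to\infty}\ \inf_{\mathcal R\times\mathcal C}\mathrm{PD}=P_k\Big(\frac{\alpha^2}{\sigma^2+\gamma}\Big).$$
*If the number of distinct contamination powers is unrestricted, this maximum equals $p$ for every $r>0$.*

*Proof.* Theorem 3 with $\mathbf w=\mathbf a$ attains the value, since $P_k$ is increasing. Conversely, apply Theorem 2 with $\mathbf a$ an eigenvector of $\boldsymbol\Gamma$ for an eigenvalue $\gamma_1<\gamma$, and let $\gamma_1\uparrow\gamma$. For the last claim, given $r$ and $k$, we have $r>r_k$ when $J$ is large. Proposition 1(ii) gives $P_k\to p$, and the constant detector attains $p$. ∎

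**Remark 2.** The improved detector of [1, 2], tested at the signature $\mathbf a$, uses the filter $\mathbf w=\hat{\boldsymbol\Pi}\mathbf a$, where $\hat{\boldsymbol\Pi}$ is the sample noise projector. Under the assumptions of [1, Th. 1], the sample spikes separate from the bulk and $S_{\mathbf w}$ has a limit $S'>0$. A perturbation satisfying (3) changes the sample covariance by $o(1)$ in norm, so it preserves this limit. Setting aside $o(N)$ samples preserves it too. In the scenarios (3), Theorems 2 and 3 therefore match for detectors built on this filter, whatever the alignment between target and clutter.

### 4.1. Proof of Theorem 2

We show that the PFA constraint extends from null distributions to certain weak alternatives, along rational families of quadrature rules.

Let $v=N^{-b}$, with $b>0$ chosen below. For a finitely supported probability measure $\mu$ on $[0,\infty)$, with moments $m_j(\mu)$, draw $\theta_1,\dots,\theta_N$ i.i.d. from $\mu$. Give $\mathbf y_i$ the covariance $\mathbf R_{v\theta_i}$. Let $\Phi(t,\mu)$ be the mean of $\varphi$ when $\mathbf x$ has covariance $\mathbf R_t$. By (1),
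$$\Phi(t,\mu)=\sum_{j\ge0}t^jA_j(\mu)\qquad(|t|<1),\tag{4}$$
where $A_j(\mu)$ is the mean of a function of the training data which is bounded by one and does not depend on $\mu$.

Call $\mu$ *admissible* if it has at most $J+1$ atoms and its smallest atom $s$ has mass greater than $1-\kappa$. Relative to $\mathbf R_{vs}$, the contamination pattern then lies in $\mathcal C$ except with exponentially small probability. Hence
$$\Phi(vs,\mu)=p+O(N^{-r}).\tag{5}$$

**Lemma 1.** *Fix $\mu_\circ$ and an integer $d\ge1$, and let $b>1/(2d)$. Let $(s_\lambda,\mu_\lambda)$ be a family independent of $N$, indexed by an open interval $I$ and a point $\lambda_*$. Assume that:*

- *$m_j(\mu_\lambda)=m_j(\mu_\circ)$ for $j<d$, and $\mu_{\lambda_*}=\mu_\circ$;*
- *$s_\lambda$ and every $m_j(\mu_\lambda)$ are rational functions of $\lambda$ without poles on $I\cup\{\lambda_*\}$;*
- *for $\lambda\in I$, $\mu_\lambda$ is admissible with smallest atom $s_\lambda$.*

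*Then $\Phi(vs_{\lambda_*},\mu_\circ)=p+O(N^{-r})$.*

*Proof.* Put $\ell_\mu=\int\ell_{v\theta}\,d\mu(\theta)$. For large $N$ we have $\ell_{\mu_\circ}\ge1/2$. For fixed $\lambda$, the one-sample likelihood ratio of $\mu_\lambda$ to $\mu_\circ$ is $1+g$, where
$$g=\sum_{j\ge d}v^j\big(m_j(\mu_\lambda)-m_j(\mu_\circ)\big)L_j/\ell_{\mu_\circ}.$$
Let $g_D$ be this sum restricted to $j\le D$. In $L^2$ of the $\mu_\circ$-mixture, both functions are centred with norm $O(v^d)$, and $\|g-g_D\|=O(v^{D+1})$.

The full likelihood ratio is $\sum_le_l(g)$, where $e_l(g)$ is the $l$-th elementary symmetric polynomial in the $N$ sample values of $g$. Terms involving different subsets of the samples are orthogonal. Since $\sqrt Nv^d\to0$, this gives
$$\|e_l(g)\|\le(\sqrt N\|g\|)^l,\qquad\|e_l(g)-e_l(g_D)\|=O(\sqrt Nv^{D+1})\quad\text{for fixed }l.$$
Replace the likelihood ratio by $\sum_{l\le D}e_l(g_D)$, and truncate (4) at $j=D$. This changes $\Phi(vs_\lambda,\mu_\lambda)$ by
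$$O\big((\sqrt Nv^d)^{D+1}+\sqrt Nv^{D+1}\big),$$
which is $O(N^{-r})$ for a large fixed $D$.

The resulting approximation is a polynomial of degree at most $2D$ in $s_\lambda,m_1(\mu_\lambda),\dots,m_D(\mu_\lambda)$. After subtracting $p$, it lies in a finite-dimensional space of rational functions of $\lambda$ which does not depend on $N$. Evaluations at points of $I$ separate this space, so they span its dual. Evaluation at $\lambda_*$ is thus a fixed finite linear combination of evaluations in $I$. Each of those is $O(N^{-r})$ by (5). ∎

We next find $\mu_\circ$ and $b$, with $kb<r$, such that
$$\Phi(vs,\mu_\circ)=p+O(N^{-r})\quad\text{for }k+1\text{ fixed distinct values of }s.\tag{6}$$
The two cases below cover all $r>r_k$.

*Case A: $k\le J$ and $r>k/(4J+2)$.* Take $d=2J+1$ and $b>1/(2d)$ with $kb<r$. Let $\mu_\circ$ have atoms $1,\dots,J+1$, with mass greater than $1-\kappa$ at $1$. Let $\Omega(\theta)=\prod_{i=1}^{J+1}(\theta-i)$, and let $\pi$ be the monic orthogonal polynomial of degree $J$ for $\mu_\circ$. The nonzero signed measure $\pi\,d\mu_\circ$ annihilates all polynomials of degree less than $J$. It must therefore charge all $J+1$ atoms, so $\pi$ vanishes at none of them.

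Set $Q_\lambda=\Omega-(\Omega(\lambda)/\pi(\lambda))\pi$ and $s_\lambda=\lambda$. Define $\mu_\lambda$ on polynomials by
$$\int f\,d\mu_\lambda=\int(f\bmod Q_\lambda)\,d\mu_\circ .$$
For $\lambda$ near $1$, the roots of $Q_\lambda$ are real and simple, and the smallest is $\lambda$. The measure $\mu_\lambda$ sits on these roots with weights close to those of $\mu_\circ$, so it is admissible. Its moments are rational in $\lambda$. They agree with those of $\mu_\circ$ through order $2J$, because $Q_\lambda$ is orthogonal to polynomials of degree less than $J$.

At each $\lambda_*\in\{1,\dots,J+1\}$ we have $Q_{\lambda_*}=\Omega$ and $\mu_{\lambda_*}=\mu_\circ$. Lemma 1 gives (6). In other words, accuracy at the clean level forces accuracy at every contaminated level.

*Case B: $r>k/(4J)$.* Take $d=2J$ and $b>1/(2d)$ with $kb<r$. Let $\mu_\circ$ have atoms $1,\dots,J$, with $\mu_\circ(\{1\})>\bar\lambda>1-\kappa$. The measure $\mu_\circ-\bar\lambda\delta_1$ is positive definite on polynomials of degree less than $J$. For $s\in(0,1)$ close enough to $1$, the same holds for $\mu_\circ-\lambda\delta_s$, for all $\lambda\in[0,\bar\lambda]$. Fix such an $s$.

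The signed measure $\mu_\circ-\lambda\delta_s$ then has a $J$-point Gauss quadrature $\mu'_\lambda$, with real nodes and positive weights, exact through degree $2J-1$. Its nodes exceed $s$, because
$$\int(\theta-s)f^2d\mu'_\lambda=\int(\theta-s)f^2d\mu_\circ>0$$
for every nonzero real $f$ of degree less than $J$. Its monic node polynomial solves an invertible Hankel system with entries affine in $\lambda$. Reduction modulo this polynomial shows that all its moments are rational in $\lambda$.

Take $\mu_\lambda=\mu'_\lambda+\lambda\delta_s$, $s_\lambda=s$, $I=(1-\kappa,\bar\lambda)$ and $\lambda_*=0$. Lemma 1 applies for every $s$ in an interval, which gives (6).

*Conclusion.* By (4), (6) and inversion of a Vandermonde matrix,
$$A_j(\mu_\circ)-p\,\mathbb 1_{j=0}=O\big(v^{-j}(N^{-r}+v^{k+1})\big)\to0,\qquad0\le j\le k .$$
The $A_j(\mu_\circ)$ are the Laguerre coefficients of $\psi^{(N)}(u)=\mathbb E[\varphi\mid U(\mathbf x)=u]$ under $\mu_\circ$. Every weak-* limit point of $\psi^{(N)}$ is therefore $k$-flat. Since $f_{v+S}\to f_S$ in $L^1$,
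$$\limsup\Phi(v+S,\mu_\circ)\le P_k(S).$$
Up to an exponentially small term, $\Phi(v+S,\mu_\circ)$ is an average of $\mathrm{PD}(\mathbf R_v,\boldsymbol\rho)$ over patterns in $\mathcal C$ with $(\mathbf a^*\mathbf R^{-1}\mathbf a)\max_i\rho_i^2\le Jv$. Some pattern does no better than the average. In Case B with $J=1$, the only pattern is $\mathbf 0$.

For the last assertion, condition on the training data and on $\mathbf w$. Under $\mathbf R_t$, the variance of $\mathbf w^*\mathbf x$ is $(\mathbf w^*\mathbf R\mathbf w)(1+tS_{\mathbf w}/S)$. Hence $\Phi(t,\mu_\circ)=\mathbb E\int\tilde\psi f_{tS_{\mathbf w}/S}$ for a random function $\tilde\psi$ with values in $[0,1]$. It follows that
$$A_j(\mu_\circ)=(S'/S)^j\int(\mathbb E\tilde\psi)L_jf_0+o(1),\qquad\Phi(v+S,\mu_\circ)=\int(\mathbb E\tilde\psi)f_{S'}+o(1).$$
The preceding argument now applies to $\mathbb E\tilde\psi$. ∎

### 4.2. Proof of Theorem 3

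We apply $\psi_k$ with an estimated noise level, and correct the bias when the mixture of levels is well enough resolved. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability smaller than every power of $1/N$, uniformly in the parameters. Put $\varepsilon=N^{-1/2}\log^2N$ and $\delta=1/\log N$.

*Step 1: reduction to moments on $[0,1]$.* Set aside a fixed number of disjoint random groups of $\lfloor N/\log N\rfloor$ samples. By Hoeffding's inequality for sampling without replacement, w.o.p. each contamination level, including zero, has the same frequency in every group as in the whole sample, up to $\varepsilon$. Condition on such a split and on $\mathbf w$.

The variable $Z_0=|\mathbf w^*\mathbf x|^2$ and the reserved $Z_i=|\mathbf w^*\mathbf y_i|^2$ are independent exponentials. Their means are $s(1+S_{\mathbf w})$ and $s_i=s+\rho_i^2|\mathbf w^*\mathbf a|^2$, where $s=\mathbf w^*\mathbf R\mathbf w$. Let $\zeta$ be the empirical quantile of order $(1-\kappa)/4$ in one group. W.o.p., $(1-\kappa)/8\le\zeta/s\le1$. Condition on such a $\zeta$.

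Let $\nu$ be the empirical distribution of the numbers $e^{-\zeta/s_i}$, $1\le i\le N$. Let $\mathcal M$ be the compact set of probability measures on $[0,1]$ with at most $J+1$ atoms, whose smallest atom lies in $[e^{-1},e^{-(1-\kappa)/8}]$ and has mass at least $1-\kappa$. Then $\nu\in\mathcal M$, and its smallest atom is $q_*=e^{-\zeta/s}$.

For each further group $l$, let $\nu_l$ be the analogous distribution within the group. Define a linear functional $\Lambda_l$ on polynomials by letting $\Lambda_l[q^j]$ be the fraction of the group with $Z_i>j\zeta$. Then $\mathbb E\Lambda_l[f]=\int f\,d\nu_l$. W.o.p., $\Lambda_l[q^j]=m_j(\nu)+O(\varepsilon)$ for $j\le2J+1$.

Use one group as a pilot, and choose $\hat\nu\in\mathcal M$ closest to its estimates of these moments. W.o.p., $\hat\nu$ and $\nu$ agree up to $O(\varepsilon)$ in their first $2J+1$ moments. Condition on such a pilot. Let $\hat q$ be the smallest atom of $\hat\nu$, and let $\hat{\mathbf H}=(m_{i+j}(\hat\nu))_{0\le i,j\le J}$.

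*Step 2: accuracy of the pilot.* The following lemma uses the interpolation method of Wu and Yang [11].

**Lemma 2.** *We have $|\hat q-q_*|=O(\varepsilon^{1/(2J+1)})$. If $\lambda_{\min}(\hat{\mathbf H})\le h$ with $\varepsilon\le h\le1$, then also $|\hat q-q_*|=O(h^{1/(2J)})$.*

*Proof.* Suppose $\Delta=|\hat q-q_*|>0$. Take a smooth nonincreasing $f$ which equals $1$ up to $\min(\hat q,q_*)$, equals $0$ from $\max(\hat q,q_*)$ on, and satisfies $f^{(j)}=O(\Delta^{-j})$. Then $|\int f\,d(\nu-\hat\nu)|\ge1-\kappa$.

Interpolate $f$ at the atoms of both measures. Newton's formula gives a polynomial of degree at most $2J+1$ with coefficients $O(\Delta^{-2J-1})$. Hence $1-\kappa=O(\varepsilon\Delta^{-2J-1})$, which is the first claim.

For the second, an eigenvector of $\hat{\mathbf H}$ gives a real polynomial $g$ of degree at most $J$, with unit coefficient norm, such that $\int g^2d(\nu+\hat\nu)=O(h)$. Let $\theta_i$ be the points of $[0,1]$ nearest to its complex roots $z_i$. For $q\in[0,1]$,
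$$|q-z_i|\ge\tfrac12|q-\theta_i|\max(1,|z_i|).$$
By Vieta's formulas, the modulus of the leading coefficient of $g$ times $\prod_i\max(1,|z_i|)$ is at least $2^{-J}$. Thus $\prod_i|q-\theta_i|\le4^J|g(q)|$.

The Hermite interpolant of $f$ at the $\theta_i$ therefore differs from $f$ by $O(\Delta^{-J}|g|)$ on $[0,1]$. Its coefficients are $O(\Delta^{-J})$. Hence $1-\kappa=O(\Delta^{-J}(\sqrt h+\varepsilon))$. ∎

*Step 3: the plug-in detector.* Let $\psi=p+(1-\sqrt\delta)(\psi_k-p)$, which is $k$-flat, and set
$$\varphi_0=\psi\big(Z_0\log(1/\hat q)/\zeta\big).$$
Its conditional PFA is $p+G(q_*)$, where
$$G(z)=\int(\psi-p)\lambda e^{-\lambda u}du,\qquad\lambda=\log z/\log\hat q .$$
The function $G$ is analytic and uniformly bounded on a disc of fixed radius about $\hat q$. Flatness gives $G(z)=O(|z-\hat q|^{k+1})$ there.

If $k<J$, we use $\varphi_0$. By Lemma 2, its PFA error is $O(\varepsilon^{(k+1)/(2J+1)})=O(N^{-r})$.

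If $k\ge J$, then $r<(k+1)/(4J)$. Choose $\eta>0$ so small that $h=\varepsilon N^\eta$ satisfies $h^{(k+1)/(2J)}=O(N^{-r})$. When $\lambda_{\min}(\hat{\mathbf H})\le h$ we again use $\varphi_0$, and Lemma 2 gives the required error. It remains to treat $k\ge J$ and $\lambda_{\min}(\hat{\mathbf H})>h$.

*Step 4: a nearly unbiased node polynomial.* Both $\nu$ and $\hat\nu$ now have nonsingular Hankel matrices, hence exactly $J+1$ atoms. Let $Q$ and $\hat Q$ be their monic node polynomials. Identify polynomials of degree at most $J$ with their coefficient vectors. We have
$$\hat{\mathbf H}(Q-\hat Q)=\Big(\int q^iQ\,d(\hat\nu-\nu)\Big)_{0\le i\le J}=O(\varepsilon),$$
so $Q-\hat Q=O(N^{-\eta})$.

Fix an integer $D>r/\eta$. Starting from $Q^{(0)}=\hat Q$, use $D$ fresh groups to iterate
$$Q^{(l)}=Q^{(l-1)}-\hat{\mathbf H}^{-1}\big(\Lambda_l[q^iQ^{(l-1)}]\big)_{0\le i\le J}.$$
With $\mathbf H_l=(\Lambda_l[q^{i+j}])_{0\le i,j\le J}$, this reads
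$$Q^{(l)}-Q=(\mathbf I-\hat{\mathbf H}^{-1}\mathbf H_l)(Q^{(l-1)}-Q)-\hat{\mathbf H}^{-1}\big(\Lambda_l[q^iQ]\big)_{0\le i\le J}.$$
The last term has mean zero, because $Q$ vanishes on the support of $\nu_l$. It is $O(N^{-\eta})$ w.o.p. The matrix $\mathbf I-\hat{\mathbf H}^{-1}\mathbf H_l$ is independent of $Q^{(l-1)}$. It is $O(N^{-\eta})$ w.o.p., and so is its mean.

The final iterate $\tilde Q$ therefore satisfies
$$\mathbb E\tilde Q=Q+O(N^{-\eta D}),\qquad\tilde Q=Q+O(N^{-\eta})\ \text{ w.o.p.}\tag{7}$$
Its coefficients are always bounded by a fixed power of $N$. Using disjoint groups, construct independent estimators $\tilde Q_0,\dots,\tilde Q_D$ with these properties.

*Step 5: bias correction.* Choose a circle centred at $\hat q$, of radius between $\delta$ and $(2J+2)\delta$, at distance at least $\delta$ from every root of $\hat Q$. For large $N$ it encloses $q_*$, by Lemma 2. On this circle $|\hat Q|\ge\delta^{J+1}$. Since $k\ge J$, we also have $G/\hat Q=O(1)$ there.

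Write $Q[z,q]=(Q(z)-Q(q))/(z-q)$. Because $Q(q_*)=0$, Cauchy's formula gives
$$G(q_*)=\frac1{2\pi\mathrm i}\oint G(z)\frac{Q[z,q_*]}{Q(z)}\,dz.\tag{8}$$
We expand $1/Q$ about $1/\hat Q$ and estimate each factor independently, in the manner of higher-order bias corrections [14]. Define real coefficients $c_0,\dots,c_J$ by
$$\sum_{j=0}^Jc_jq^j=\frac1{2\pi\mathrm i}\oint G(z)\,\tilde Q_0[z,q]\sum_{l=0}^D\frac{\prod_{i=1}^l(\hat Q-\tilde Q_i)(z)}{\hat Q(z)^{l+1}}\,dz .$$
The detector is
$$\varphi_0-\sum_{j=0}^Jc_j\mathbb 1\{Z_0>j\zeta\},$$
clipped to $[0,1]$.

Before clipping, its conditional PFA is $p+G(q_*)-\sum_j(\mathbb Ec_j)q_*^j$. By independence, the expectation replaces each $\tilde Q_i$ by its mean. By (7), (8) and the geometric series, the error is $N^{-\eta D}$ times a fixed power of $\log N$. This is $O(N^{-r})$.

The circle has length $O(\delta)$, so $c_j=O(\delta)$ w.o.p. Since $\varphi_0$ stays at distance at least $\min(p,1-p)\sqrt\delta$ from $0$ and $1$, clipping is inactive w.o.p. The unclipped value is bounded by a power of $N$, so clipping changes the mean by less than every power of $1/N$. This proves the PFA bound.

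In every case, w.o.p. the detector is within $o(1)$ of $\psi_k((1+o(1))Z_0/s)$, where the scale factor does not depend on $Z_0$. The total variation distance between two exponential laws depends only on the ratio of their means. The conditional PD is therefore $P_k(S_{\mathbf w})+o(1)$, uniformly. ∎

## 5. NUMERICAL VALUES

Take $p=10^{-3}$ and $J=1$. Solving the moment equations gives largest switching points $6.91$, $9.23$ and $11.87$ for $\psi_0$, $\psi_1$ and $\psi_2$. At $S=10$, the first three steps are as follows.

| PFA error $O(N^{-r})$ | $0<r<1/6$ | $1/6<r<1/2$ | $1/2<r<3/4$ |
|---|---|---|---|
| $P_k(S)$ | 0.53 | 0.43 | 0.34 |

For an exactly constant PFA, take $n=60$ and $S=6$, which is close to the setting simulated in [1]. With $\mathbf R$ known, the PD is $0.37$. Under the hypothesis of Theorem 1(a), the PD on clean training data is at most $1.2\times10^{-3}$.

## 6. CONCLUSION

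The false alarm drift found in [1] can be corrected, but beyond the accuracy $N^{-1/6}$ the correction costs worst-case detection probability. The cost is paid on clean or weakly contaminated data. It rises in steps with the accuracy, and an exactly constant PFA requires a target power proportional to the number of samples that may be contaminated.

These bounds concern two-sided control of the PFA, and do not restrict detectors that are allowed to be conservative. The randomized detectors constructed here serve to show sharpness, and their constants are not tuned for practice. We have not settled the critical exponents $r=r_k$ or the best constant in Theorem 1.
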